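# Differential Privacy has Lower-Order Impact on Multi-Group Fairness: Optimal Rates for Private Multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical cost of differential privacy for multicalibration. For any family of $K$ possibly overlapping groups, we construct an $\epsilon$-differentially private algorithm that reaches multicalibration error $\alpha$ from
$$\widetilde O\left(\frac{\log K}{\alpha^3}+\frac{\log K}{\alpha^2\epsilon}\right)$$
records, with no assumption on their distribution. The guarantee holds for the stronger swap error, for which we prove a matching lower bound, even under approximate privacy. Privacy is thus free, up to logarithms, whenever $\epsilon\ge\alpha$. The privacy term improves on private boosting by a factor $1/\alpha$, and by $1/\alpha^2$ under pure privacy. The proof replaces boosting by a binary search over prediction values, driven by a local optimality property of the exponential mechanism. The algorithm is not computationally efficient.

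## 1 Introduction

A model trained on personal data should protect the people in its training set, and it should serve all parts of the population well. These goals may conflict, since private training can degrade some groups much more than others (Bagdasaryan et al., 2019). A basic question is how much of this damage is unavoidable.

Mangold et al. (2023) showed that, for strongly convex training with $p$ parameters and $n$ records, the fairness levels of the private and non-private models differ by $\widetilde O(\sqrt p/n)$ times a margin-dependent constant. Their bound is relative, so both models may be unfair. They left open the non-convex case, and the design of algorithms that are provably private, fair and accurate.

We address the underlying question for *multicalibration* (Hébert-Johnson et al., 2018), which requires predictions to be calibrated on every group of a large overlapping family. This notion can always be met, and it controls accuracy as well as fairness. For suitable groups, post-processing a multicalibrated predictor matches any classifier of a given class on accuracy and on all the measures studied by Mangold et al.

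**Contributions.** We show that the best swap multicalibration error attainable from $n$ records under $\epsilon$-differential privacy is
$$\widetilde\Theta\left(\Big(\frac{\log K}{n}\Big)^{1/3}+\Big(\frac{\log K}{n\epsilon}\Big)^{1/2}\right),$$
where the lower bound requires $K$ to be at least the inverse square of this error. The first term is present without privacy. For fixed $\epsilon$, the second is of lower order. More precisely:

- We attain this rate with pure privacy, without convexity or margin assumptions (Theorem 4.3).
- We prove that both terms are necessary. The second is already necessary for multiaccuracy, which only asks for correct group averages (Theorem 5.1).
- We deduce that a single private predictor preserves the whole fairness–accuracy frontier of any finite class of classifiers (Corollary 4.4).

**Related work.** Cummings et al. (2019) and Sanyal et al. (2022) give settings in which privacy, fairness and accuracy are incompatible. Emelianov and Perrot (2024) analyze the effect of output perturbation on the fairness of linear classifiers. Private algorithms exist for parity constraints (Jagielski et al., 2019; Xue and Yu, 2026) and for worst-group risk (Zhou and Bassily, 2024). These works do not treat multicalibration.

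Without privacy, Collina et al. (2026) proved that multicalibration on polynomially many groups has sample complexity $\widetilde\Theta(\alpha^{-3})$. Like them, we allow randomized predictors. Noarov and Roth (2026) reached the same rate with deterministic ones.

The closest work is the boosting algorithm of Hébert-Johnson et al. (2018), which has a private implementation, and its refinements (Haghtalab et al., 2023). Boosting takes $O(\alpha^{-2})$ rounds, each of which audits $O(1/\alpha)$ level sets to accuracy $\alpha^2$. Composition then calls for $\widetilde O(\log K/(\alpha^3\epsilon))$ records under approximate privacy, and $\widetilde O(\log K/(\alpha^4\epsilon))$ under pure privacy, before generalization is accounted for. We know of no better private bound. Zhang et al. (2026) list sharper privacy-based analyses of multicalibration as an open problem.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times[0,1]$, and let $D$ be a set of $n$ i.i.d. records $(x,y)$. We write $\widehat{\mathbb E}$ for the average over $D$. A *predictor* $h$ assigns to each $x$ a distribution $h(\cdot\mid x)$ on a common finite subset of $[0,1]$. Its prediction is $V\sim h(\cdot\mid X)$. The notation $\widetilde O$ hides logarithms of the inverse error and of the inverse failure probability.

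### 2.1 Fairness

Let $\mathcal G$ be a family of $K$ groups $g:\mathcal X\to\{0,1\}$, and let $\pm\mathcal G$ consist of these functions and their negatives. With $e_{g,v}=\mathbb E[h(v\mid X)g(X)(Y-v)]$, define
$$\mathrm{MA}(h)=\max_g\Big|\sum_v e_{g,v}\Big|,\qquad \mathrm{MC}(h)=\max_g\sum_v|e_{g,v}|,\qquad \mathrm{SMC}(h)=\sum_v\max_g|e_{g,v}| .$$
These are the errors of multiaccuracy, multicalibration and swap multicalibration (Gopalan et al., 2023). They satisfy $\mathrm{MA}\le\mathrm{MC}\le\mathrm{SMC}$. We write $\widehat{\mathrm{SMC}}$ for the empirical swap error.

A *weight* is a function $B:\mathcal X\to[0,1]$. Its *mass* is $\widehat{\mathbb E}[B]$, and its bias at a value $c$ is
$$\mathrm{bias}(B,c)=\max_{g\in\pm\mathcal G}\widehat{\mathbb E}[B\,g\,(y-c)].$$
We will write the constant $1$ as a sum of weights, each with its own value, whose biases have a small sum.

### 2.2 Differential Privacy

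**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one record. When $\delta=0$, it is $\epsilon$-differentially private.

Our only privacy tool is the *exponential mechanism* (McSherry and Talwar, 2007). Given a score $Q$ on a countable set, it draws $\omega$ with probability proportional to $e^{\beta Q(\omega)}$. If all scores change by at most $t$, each probability changes by a factor of at most $e^{2\beta t}$.

## 3 Local Optimality and Multicalibration

This section builds one step of a private binary search for the value to predict. Fix an integer $L\ge2$, which will be of order $\log(1/\alpha)$, and a failure probability $\zeta$. Set
$$\lambda=\frac{4^{-L}}{800L},\qquad \kappa=\frac{\lambda}{5L},\qquad \theta=\frac1{16L^2},\qquad R=2^{14}L^6,\qquad \zeta_0=\frac{\zeta}{12\cdot 2^LLR}.$$
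For $0\le i\le L$, set
$$\lambda_i=\lambda+5i\kappa,\qquad r_i=2^{-i-1}(1+1/L)^i,\qquad \eta_i=2^{i-L}.$$
Then $\lambda\le\lambda_i\le2\lambda$ and $2^{-i-1}\le r_i\le\min\{2^{1-i},1/2\}$. Let $\sigma(z)=1/(1+e^{-z})$, and define $\Lambda$ by $\sigma(-\Lambda)=\theta$.

### 3.1 Local Optimality of the Exponential Mechanism

Like Blum et al. (2008), we run the exponential mechanism over short descriptions.

A *gate* is a map of one to four real arguments that can be computed with at most $100$ operations among $+$, $-$, $\times$, $\max$, $\mathbf 1[\cdot>0]$ and $\sigma$, using the constants $0,1,\Lambda,\eta_i,\eta_i^{-1}$. A *formula* is a finite tree of gates whose leaves lie in $\pm\mathcal G\cup\{0\}$. It computes a function on $\mathcal X$, and we call it a *test* if this function takes values in $[-1,1]$. Different trees count as different formulas.

The *size* $\|f\|$ of a formula is its number of nodes, so applying a gate to $f_1,\dots,f_k$ gives size $1+\sum_j\|f_j\|$. The size of a tuple is the sum of the sizes. In prefix notation, formulas are words over an alphabet of $A=2K+L^{O(1)}$ symbols. Hence there are at most $A^k$ formulas of size $k$, and at most $A^k$ triples of size $k$.

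All our mechanisms use $\beta=\log(2A/\zeta_0)/\kappa$.

**Lemma 3.1.** *Let $\Omega$ be a nonempty set of formulas or of triples of formulas, and let $Q(\omega)+\kappa\|\omega\|$ be bounded above on $\Omega$. Let $\iota$ be an injective map from a subset $\Omega'\subseteq\Omega$ to $\Omega$. Draw $\omega$ by the exponential mechanism. Each of the following statements holds with probability at least $1-\zeta_0$:*

*(a) $Q(\omega)\ge\sup Q-\kappa\|\omega\|$;*

*(b) if $\omega\in\Omega'$, then $Q(\iota(\omega))\le Q(\omega)+\kappa$.*

*Proof.* We have $\sum_\omega e^{-\beta\kappa\|\omega\|}\le\sum_{k\ge1}(\zeta_0/2)^k\le\zeta_0$. So $Z=\sum_\omega e^{\beta Q(\omega)}$ is finite, and (a) follows from $Z\ge e^{\beta\sup Q}$. Every $\omega$ violating (b) has $e^{\beta Q(\omega)}\le\zeta_0e^{\beta Q(\iota(\omega))}$. Since $\iota$ is injective, these terms sum to at most $\zeta_0Z$. ∎

The error in (b) does not grow with the size of the sampled formula. One draw therefore reaches an approximately stationary point, with no composition over gradient steps. The map $\iota$ appears only in the analysis and may depend on the data.

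### 3.2 Splitting a Clean Node

**Definition 3.2.** A *node* of depth $i$ is a pair $(B,c)$ of a weight and a real number. It is *clean* if every test $f$ satisfies
$$\widehat{\mathbb E}[Bf(y-c)]\le r_i\,\widehat{\mathbb E}[B|f|]+\lambda_i(\|f\|+2).\tag{1}$$

To small formulas, the labels of a clean node appear to lie in $[c-r_i,c+r_i]$. This resembles the hypothesis of the dense model theorem (Reingold et al., 2008). Every node $(B,1/2)$ of depth $0$ is clean.

A node $(B,c)$ of depth $i<L$ is processed in two steps.

**Splitting.** The candidates are the triples $\omega=(b,\psi,\tau)$, where $b$ is a $\{0,1\}$-valued formula, $\psi$ is a test and $\tau$ is any formula. Each triple defines the functions
$$\phi=\min\{1,\max\{0,b+\psi\}\},\qquad o=b+\psi-\phi,$$
$$p=\phi\,\sigma(\tau+\Lambda)+(1-\phi)\,\sigma(\tau-\Lambda),\qquad a=\phi\,\sigma'(\tau+\Lambda)+(1-\phi)\,\sigma'(\tau-\Lambda).$$
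Draw $\omega$ with the score
$$Q(\omega)=\widehat{\mathbb E}\big[B\big((p+o)(y-c)-r_i|o|\big)\big]-(\lambda_i+2\kappa)\|\psi\|-5\lambda\|b\|-13\lambda\|\tau\|.\tag{2}$$
The *piece* of the node is $(Ba,c)$. Put $b^*=\mathbf 1[\tau>0]$, $B_+=Bb^*$, $B_-=B(1-b^*)$ and $c_\pm=c\pm r_i/2$.

**Trimming.** For each sign, draw a test $\chi_\pm$ with the score
$$Q_\pm(\chi)=\widehat{\mathbb E}\big[B_\pm\big(\chi(y-c_\pm)-r_{i+1}|\chi|\big)\big]-\lambda_{i+1}\|\chi\|.\tag{3}$$
The two *children*, of depth $i+1$, are $\big(B_\pm(1-|\chi_\pm|),\,c_\pm\big)$.

**Theorem 3.3** (Splitting). *Let $(B,c)$ be a clean node of depth $i<L$ and mass $\mu$. With probability at least $1-6\zeta_0$:*

1. *Both children are clean.*
2. *The piece satisfies $\mathrm{bias}(Ba,c)=O\big(2^{-L}(2^{-i}+L\mu)\big)$.*
3. *The mass removed by trimming is at most $2^{13}L^5\,\widehat{\mathbb E}[Ba]+\frac{\mu}{4L}+\frac38\,2^i4^{-L}$.*
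4. *The sampled formulas have total size $O((r_i\mu+\lambda)/\kappa)$.*

*Proof.* (Sketch) The function $p$ is a soft classifier for the event $y>c$, and $a$ is its derivative in $\tau$. Local optimality in $\tau$ means that no group correlates with $y-c$ on $Ba$. If $Ba$ has little mass, then $|\tau|$ is large nearly everywhere, and $p$ hardly depends on $\phi$. In that case $b^*$ scores almost as well as all its corrections $b^*+\psi$, whose symbols are cheaper. Little is then left to trim. The complete proof is in Appendix A. ∎

The third claim says that *the search loses substantial mass only when it finds a nearly unbiased piece of comparable mass*. This dichotomy is inspired by the hard-core lemma of Impagliazzo (1995); see also Feldman (2010) and Casacuberta et al. (2024). A hard-core measure may depend on the labels, whereas $a$ is a small formula in $x$ and can be used for prediction.

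## 4 Bounding the Unfairness of Private Predictors

We now assemble these steps into an algorithm, analyze it on the sample, and pass to the population.

### 4.1 Bounding the Empirical Error

**Algorithm.** Start from the weight $U\equiv1$, called the *pool*. For $m=L,L-1,\dots,1$, perform the following *pass* $R$ times.

1. From the root $(U,1/2)$, grow a complete binary tree of depth $m$ by splitting and trimming.
2. Record $(Ba/L,c)$ for each internal node $(B,c)$, and $(B/L,c)$ for each leaf.
3. Subtract from $U$ all weights recorded in this pass.

Finally, record $(U,1/2)$ and clip all recorded values to $[0,1]$. Output the predictor for which $h(v\mid x)$ is the total weight recorded at $x$ with value $v$.

Nodes of equal depth have disjoint supports, and $a\le1/4$. A pass therefore records at most $(m/4+1)U/L\le U$ at each point, so $h$ is a valid predictor. It takes at most $2^{L+1}$ values, because the value of a node depends only on its position in the tree.

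**Lemma 4.1.** *The algorithm is $(64L^2R\beta/n)$-differentially private.*

**Lemma 4.2.** *For every dataset, with probability at least $1-\zeta/2$, we have $\widehat{\mathrm{SMC}}(h)=O(L^82^{-L})$, and the sampled formulas have total size $O(L^94^L)$.*

Both lemmas are proved in Appendix B. Each record affects only $O(L^8)$ draws, whereas in boosting it can affect every round. Lemma 4.2 also has a structural meaning: swap error $\alpha$ is attained by a predictor with a description of $\widetilde O(\alpha^{-2})$ symbols. Boosting, which picks one group per level set and per round, gives $O(\alpha^{-3})$.

### 4.2 Bounding the Population Error

**Theorem 4.3** (Private Multicalibration). *There is an absolute constant $C$ with the following property. Let $\alpha,\zeta\in(0,1/2)$ and $\epsilon\in(0,1]$, let $\mathcal G$ be any family of $K$ groups, and let*
$$n\ge C\log^{26}(1/\alpha)\,\log\Big(\frac K{\alpha\zeta}\Big)\Big(\frac1{\alpha^3}+\frac1{\alpha^2\epsilon}\Big).$$
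*Then there is an $\epsilon$-differentially private algorithm that, for every $\mathcal D$, outputs a predictor with $\mathrm{SMC}(h)\le\alpha$ with probability at least $1-\zeta$.*

*Proof.* (Sketch) Take $2^L=\widetilde O(1/\alpha)$. Lemma 4.2 bounds the empirical error. Lemma 4.1 gives privacy level $\min\{\epsilon,\alpha/8\}$, which also prevents overfitting. See Appendix C for the details. ∎

We next return to the measures of Mangold et al. (2023). Suppose that labels are binary and that the sensitive attribute $S\in\mathcal S$ is one of the features. Equalized Odds, Equality of Opportunity, Accuracy Parity, Demographic Parity and accuracy can all be written as
$$F(H)=C^0+\sum_{y,s}C^{y,s}\,\mathbb P(H=Y\mid Y=y,S=s),\tag{4}$$
with coefficients that do not depend on the classifier $H$. Let $\mathcal H$ be any finite class of classifiers. For example, networks with $p$ weights of fixed precision have $\log|\mathcal H|=O(p)$. The next result follows the post-processing approach of Hu et al. (2023) and Globus-Harris et al. (2023).

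**Corollary 4.4.** *Apply Theorem 4.3 to the groups $\mathbf 1[S=s]$ and $H\cdot\mathbf 1[S=s]$, for $s\in\mathcal S$ and $H\in\mathcal H$. With probability at least $1-\zeta$, for every $H\in\mathcal H$ there is a randomized classifier $H'$, depending only on $(V,S)$, such that all measures of the form (4) satisfy*
$$|F(H')-F(H)|\le2\alpha\sum_{y,s}\frac{|C^{y,s}|}{\mathbb P(Y=y,S=s)}.$$

*Proof.* Let $H'$ predict $1$ with probability $\pi=\mathbb P(H=1\mid V,S)$, and write $I=\mathbf 1[S=s]$. Then $\mathbb E[I(\pi-H)]=0$ and $\mathbb E[I(\pi-H)V]=0$. It follows that
$$|\mathbb E[I(\pi-H)Y]|\le|\mathbb E[I\pi(Y-V)]|+|\mathbb E[IH(Y-V)]|\le2\,\mathrm{MC}(h)\le2\alpha .$$
The same bound then holds with $1-Y$ in place of $Y$ on the left. Thus $\mathbb P(H=Y=y,S=s)$ changes by at most $2\alpha$ when $H$ is replaced by $H'$. ∎

**Remark 4.5.** For any rule $\pi(V,S)$, we have $|\mathbb E[I\pi Y]-\mathbb E[I\pi V]|\le\alpha$. One noisy histogram of $(V,S)$ therefore suffices to compare all such rules. The fairness notion and its tolerance can then be tuned at no further privacy cost. We do not claim that this route is sample-optimal for a single notion fixed in advance.

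## 5 Tightness of the Bound

The following lower bounds hold for all algorithms, efficient or not, and allow approximate privacy.

**Theorem 5.1.** *Let $\alpha\le1/128$, $K\ge\alpha^{-2}$ and $0\le\delta\le\epsilon\le1$. Consider $(\epsilon,\delta)$-differentially private algorithms that succeed with probability at least $2/3$ on every distribution.*

1. *For some family of at most $K$ groups, reaching $\mathrm{SMC}\le\alpha$ requires $n=\Omega\big(\frac{\log K}{\alpha^3}+\frac{\log K}{\alpha^2\epsilon}\big)$.*
2. *For some family of at most $K$ groups, reaching $\mathrm{MA}\le\alpha$ requires $n=\Omega\big(\frac{\log K}{\alpha^2\epsilon\log(1/\alpha)}\big)$.*

*Proof.* (Sketch) In both cases we hide independent bits in the label means, and choose groups for which any successful predictor reveals most of these bits. The complete proof is in Appendix D. ∎

Theorem 4.3 is therefore optimal up to logarithms for the swap error. For the ordinary error $\mathrm{MC}$, it is optimal for every $K\ge\alpha^{-2}$ when $\epsilon\le\alpha$. If $K$ is moreover polynomial in $1/\alpha$, we can add the non-private bound $\widetilde\Omega(\alpha^{-3})$ of Collina et al. (2026). The private sample complexity of ordinary multicalibration is then $\widetilde\Theta(\alpha^{-3}+\alpha^{-2}\epsilon^{-1})$ for all $\epsilon\le1$.

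## 6 Conclusion

We showed that privacy adds $\widetilde\Theta(\log K/(\alpha^2\epsilon))$ records to the cost of swap multicalibration. This is no more than it costs to get group averages right privately, and it is dominated by the non-private cost once $\epsilon\ge\alpha$.

The result is information-theoretic. The algorithm searches over exponentially many formulas, its predictor is randomized, and its logarithmic factors are large. It remains open whether an efficient algorithm or a deterministic predictor attains the same rate. For the ordinary error with very large $K$ and $\epsilon\gg\alpha$, we have not shown that the factor $\log K$ in the first term is needed.

## A Proof of Theorem 3.3

Write $r=r_i$, $\ell(f)=\widehat{\mathbb E}[Bf(y-c)]$ and $\mu(f)=\widehat{\mathbb E}[Bf]$. The scores (2) and (3) are bounded terms minus at least $\lambda$ per symbol, so Lemma 3.1 applies to them. We use each part of that lemma once for each of the three draws, which accounts for the failure probability $6\zeta_0$. We will use the inequalities
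$$\kappa\le\lambda/10,\qquad 2\theta\lambda\le\kappa,\qquad \lambda_i+5\kappa=\lambda_{i+1}\le2\lambda .$$

**The children are clean.** Let $\Omega'$ be the set of tests $\chi$ that produce a child that is not clean. For $\chi\in\Omega'$, choose a test $f$ violating (1) for that child, and put
$$\iota(\chi)=\chi+(1-|\chi|)f .$$
This is a test of size $\|\chi\|+\|f\|+1$. The map $\iota$ is injective, because $\chi$ is the first argument of the root gate. Since $|\iota(\chi)|\le|\chi|+(1-|\chi|)|f|$, we have
$$Q_\pm(\iota(\chi))-Q_\pm(\chi)\ge\widehat{\mathbb E}\big[B_\pm(1-|\chi|)\big(f(y-c_\pm)-r_{i+1}|f|\big)\big]-\lambda_{i+1}(\|f\|+1)>\lambda_{i+1}>\kappa .$$
Lemma 3.1(b) gives $\chi_\pm\notin\Omega'$, which is claim 1.

**Bounding the best score from above.** Let $\omega=(b,\psi,\tau)$ be the sampled triple. Define
$$\Delta=\sigma(\tau+\Lambda)-\sigma(\tau-\Lambda),\qquad u=\sigma(\Lambda-|\tau|).$$
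Considering the two signs of $\tau$ gives $|\sigma(\tau\pm\Lambda)-b^*|\le u$ and $0\le\Delta\le u$. Moreover $\sigma'(z)\ge e^{-|z|}/4$ and $e^\Lambda\le1/\theta$, so
$$u\le e^{\Lambda-|\tau|}\le4e^{2\Lambda}a\le2^{10}L^4a.\tag{5}$$

Since $p=\sigma(\tau-\Lambda)+\phi\Delta$, we can write $p+o=b^*+f_1+f_2$, where
$$f_1=\sigma(\tau-\Lambda)+b\Delta-b^*,\qquad f_2=(\phi-b)\Delta+o .$$
We have $|f_1|\le u$ and $|f_2|\le u+|o|$. We also have $|f_2|\le|\phi-b|+|o|=|\psi|\le1$. Hence $f_1$ and $f_2$ are tests, of sizes $\|b\|+\|\tau\|+1$ and $\|\omega\|+1$. Applying (1) to each gives
$$\ell(p+o)-r\mu(|o|)\le\ell(b^*)+2r\mu(u)+\lambda_i\|\psi\|+4\lambda(\|b\|+\|\tau\|+3).$$
Subtract the penalties in (2), and use $\sup Q\le Q(\omega)+\kappa\|\omega\|$ from Lemma 3.1(a). This yields
$$\sup Q\le\ell(b^*)+2r\mu(u)+12\lambda-\kappa\|\omega\|-8\lambda\|\tau\|.\tag{6}$$

**Bounding the best score from below.** For any test $\psi'$, consider the triple $\omega'=(b^*,\psi',0)$, with associated functions $\phi',o',p'$. Since $\sigma(\Lambda)=1-\theta$, we have
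$$p'+o'=b^*+\psi'-\theta(2\phi'-1).$$
The test $2\phi'-1$ is one gate applied to $(\psi',\tau)$, so (1) gives
$$\theta\,\ell(2\phi'-1)\le\theta r\mu+\kappa(\|\psi'\|+\|\tau\|+3).$$
Using $\|b^*\|=\|\tau\|+1$ and $\|0\|=1$, we obtain
$$Q(\omega')\ge\ell(b^*)+\ell(\psi')-r\mu(|o'|)-\theta r\mu-(\lambda_i+3\kappa)\|\psi'\|-6\lambda\|\tau\|-19\lambda .$$
Put $E=2r\mu(u)+\theta r\mu$, which is at most $3r\mu$. Comparison with (6) shows that, for all tests $\psi'$,
$$\ell(\psi')-r\mu(|o'|)+\kappa\|\omega\|+2\lambda\|\tau\|\le(\lambda_i+3\kappa)\|\psi'\|+E+31\lambda.\tag{7}$$
In particular, the choice $\psi'=0$ gives
$$\kappa\|\omega\|\le3r\mu+33\lambda.\tag{8}$$

**Bounding the trimmed mass.** Let $\chi$ be a test, and take $\psi'=b^*\chi$, of size $\|\chi\|+\|\tau\|+1$. Then $|o'|=b^*(|\chi|+\chi)/2$, so
$$\ell(\psi')-r\mu(|o'|)=\widehat{\mathbb E}\big[B_+\big(\chi(y-c_+)-\tfrac r2|\chi|\big)\big].$$
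For $\psi'=(1-b^*)\chi$ we have $|o'|=(1-b^*)(|\chi|-\chi)/2$, and the same identity holds with $B_-$ and $c_-$. Thus (7) gives
$$\widehat{\mathbb E}\big[B_\pm\big(\chi(y-c_\pm)-\tfrac r2|\chi|\big)\big]\le(\lambda_i+3\kappa)\|\chi\|+E+33\lambda .$$
Since $r_{i+1}=\frac r2+\frac r{2L}$, it follows that
$$Q_\pm(\chi)\le E+33\lambda-\frac r{2L}\widehat{\mathbb E}[B_\pm|\chi|]-2\kappa\|\chi\| .$$
Lemma 3.1(a) gives $Q_\pm(\chi_\pm)\ge Q_\pm(0)-\kappa\|\chi_\pm\|\ge-2\lambda-\kappa\|\chi_\pm\|$. Therefore
$$\frac r{2L}\widehat{\mathbb E}[B_\pm|\chi_\pm|]+\kappa\|\chi_\pm\|\le E+35\lambda.\tag{9}$$
Claim 4 follows from (8) and (9). Summing (9) over the two signs bounds the trimmed mass by
$$8L\mu(u)+4L\theta\mu+140L\lambda/r .$$
Claim 3 now follows from (5), from $1/r\le2^{i+1}$, and from the values of $\theta$ and $\lambda$.

**Bounding the bias of the piece.** For each candidate triple, choose $g\in\pm\mathcal G$ with $\ell(ag)=\mathrm{bias}(Ba,c)$, and put
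$$\iota(b,\psi,\tau)=(b,\psi,\tau+\eta_ig).$$
This map is injective. It leaves $\phi$ and $o$ unchanged, and adds $2$ to the size of $\tau$.

Since $|\sigma''|\le1$, Taylor's theorem shows that $\iota$ changes $p$ by $\eta_iag-\eta_i^2f_3$, with $|f_3|\le1$. Solving for $f_3$ expresses it as one gate applied to $(b,\psi,\tau,g)$. So $f_3$ is a test of size $\|\omega\|+2$.

For the sampled triple, Lemma 3.1(b) gives
$$\eta_i\,\ell(ag)-\eta_i^2\,\ell(f_3)\le26\lambda+\kappa\le27\lambda .$$
By (1), (8) and $\lambda=5L\kappa$,
$$\ell(f_3)\le r\mu+2\lambda(\|\omega\|+4)=O\big(L(r\mu+\lambda)\big).$$
Hence $\mathrm{bias}(Ba,c)=O(\lambda/\eta_i+L\eta_ir\mu+L\eta_i\lambda)$. The first and third terms are at most $2^{-L-i}$, and $\eta_ir\le2^{1-L}$. This proves claim 2. ∎

## B Proofs of Lemmas 4.1 and 4.2

**Privacy.** Every node satisfies $|c-\frac12|\le\frac14\sum_{j\ge0}(3/4)^j=1$, so $|y-c|\le3/2$. Each summand of the empirical averages in (2) and (3) is therefore at most $4$ in absolute value. Replacing one record changes any score by at most $8/n$.

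Fix the list of all sampled formulas. It determines every weight and the output, without reference to the data. Its probability is the product of the probabilities of the individual draws.

Now replace a record $(x,y)$ by $(x',y')$. A draw is affected only if its weight, $B$ or $B_\pm$, is nonzero at $x$ or at $x'$. Supports at a given depth are disjoint, so at most two splitting draws and two trimming draws are affected per depth and per pass. There are at most $L$ depths and $LR$ passes. Thus at most $4L^2R$ factors change, each by a ratio of at most $e^{16\beta/n}$. This proves Lemma 4.1. ∎

**The pool shrinks.** The algorithm processes at most $2^LLR$ nodes, and all roots are clean. Apply Theorem 3.3 to each node in turn, conditionally on the earlier draws. With probability at least $1-\zeta/2$, its conclusions hold at all of them. We work on this event.

We show by induction that the pool has mass at most $2^{m-L}$ when the passes of depth $m$ begin. This is clear for $m=L$. Consider a pass of depth $m$ whose pool has mass $\mu_0\ge2^{m-L-1}$. Let $M_1$ be the total mass of its leaves, and let $M_2$ be the total mass of the pieces $Ba$ of its internal nodes.

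At depth $i$ there are $2^i$ nodes, of total mass at most $\mu_0$. Summing claim 3 over the tree gives
$$\mu_0-M_1\le2^{13}L^5M_2+\frac{\mu_0}4+\frac{4^{m-L}}8\le2^{13}L^5M_2+\frac{\mu_0}2 .$$
The pass therefore records mass $(M_1+M_2)/L\ge\mu_0/R$. Since $(1-1/R)^R<1/2$, the pool has mass at most $2^{m-L-1}$ after $R$ passes. This completes the induction. The final pool has mass at most $2^{-L}$.

**The total bias is small.** Consider any pass, of depth $m$. By claim 2, the biases of the pieces at one depth sum to $O(L2^{-L})$. Applying (1) with $f=\pm g$, a leaf of mass $\mu$ has bias at most $r_m\mu+6\lambda$. The leaves thus contribute at most
$$r_m2^{m-L}+6\lambda2^m=O(2^{-L}).$$
After division by $L$, the weights recorded in one pass have total bias $O(L2^{-L})$. There are $LR=O(L^7)$ passes, and the final pool has bias at most $2^{-L}$.

Clipping a value to $[0,1]$ cannot increase the bias, because weights and groups are nonnegative and $y\in[0,1]$. By the triangle inequality, $\widehat{\mathrm{SMC}}(h)$ is at most the sum of all recorded biases, which is $O(L^82^{-L})$.

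Finally, claim 4 bounds the total size of the formulas of one pass by $O\big((\sum_ir_i+2^L\lambda)/\kappa\big)=O(L^24^L)$. Multiplying by the number of passes completes the proof of Lemma 4.2. ∎

## C Proof of Theorem 4.3

Let $L\ge2$ be the least integer for which the error bound of Lemma 4.2 is at most $\alpha/2$. Then $L=O(\log(1/\alpha))$ and $2^L=O(\alpha^{-1}\log^8(1/\alpha))$. By Lemma 4.1, the privacy level of the algorithm is
$$\epsilon'=O\Big(\frac{L^{10}4^L\,(L+\log(K/\z\zeta))}{n}\Big).$$
For $C$ large enough, the assumption on $n$ gives $\epsilon'\le\min\{\epsilon,\alpha/8\}$ and $n\ge32\log(2/\zeta)/\alpha^2$.

It remains to pass to the population. We use the fact that privacy implies generalization (Dwork et al., 2015), and include the argument.

For each possible output $h$ and each value $v$, choose $g_v\in\pm\mathcal G$ maximizing $\mathbb E[h(v\mid X)g_v(X)(Y-v)]$. Put
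$$q_h(x,y)=\sum_vh(v\mid x)\,g_v(x)\,(y-v)\in[-1,1].$$
This function depends only on $h$ and $\mathcal D$. It satisfies $\mathbb E[q_h]=\mathrm{SMC}(h)$ and $\widehat{\mathbb E}[q_h]\le\widehat{\mathrm{SMC}}(h)$.

Write $z_1,\dots,z_n$ for the records, and note that there are countably many possible outputs. By Bayes' rule, the law of $z_j$ given $h$ and $z_1,\dots,z_{j-1}$ has density
$$\frac{\mathbb P(h\mid z_1,\dots,z_j)}{\mathbb P(h\mid z_1,\dots,z_{j-1})}\in[e^{-\epsilon'},e^{\epsilon'}]$$
with respect to $\mathcal D$. The conditional mean of $q_h(z_j)$ is therefore at least $\mathrm{SMC}(h)-(e^{\epsilon'}-1)\ge\mathrm{SMC}(h)-\alpha/4$.

Apply the Azuma–Hoeffding inequality conditionally on $h$. With probability at least $1-\zeta/2$,
$$\widehat{\mathbb E}[q_h]\ge\mathrm{SMC}(h)-\frac\alpha4-\sqrt{\frac{2\log(2/\zeta)}n}\ge\mathrm{SMC}(h)-\frac\alpha2 .$$
A union bound with Lemma 4.2 gives $\mathrm{SMC}(h)\le\alpha$ with probability at least $1-\zeta$. ∎

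## D Proof of Theorem 5.1

**A testing bound.** We use a private form of Assouad's method (Acharya et al., 2021). Let $X$ be uniform on $M$ points. For $\xi\in\{\pm1\}^M$, let $Y$ be Bernoulli with mean $y_\xi(x)=t(x)+\gamma\xi_x$, where $t$ is known. Write $\bar h(x)$ for the mean prediction at $x$. Suppose that for every $\xi$, with probability at least $2/3$,
$$\mathbb E_X|\bar h(X)-y_\xi(X)|\le\gamma/8.\tag{10}$$

Guess $\xi_x$ by the sign of $\bar h(x)-t(x)$. A wrong guess forces an error of at least $\gamma$ at $x$. The expected fraction of wrong guesses is thus at most $\frac13+\frac23\cdot\frac18=\frac5{12}$. Averaging over $\xi$ and $x$, we find two vectors $\xi,\xi'$ that differ in one coordinate and whose output laws are at total variation distance at least $1/6$.

Their datasets can be coupled to differ in $2\gamma n/M$ records on average. Changing one record moves the output law by at most $1-e^{-\epsilon}+\delta\le2\epsilon$ in total variation. Hence
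$$n\ge\frac M{24\gamma\epsilon}.\tag{11}$$
If all means lie in $[1/4,3/4]$, the Kullback–Leibler divergence between the two datasets is at most $22n\gamma^2/M$. Pinsker's inequality then gives
$$n\ge\frac M{400\gamma^2}.\tag{12}$$

**Swap multicalibration.** We use a staircase of means, in the spirit of Collina et al. (2026). Let $N=\lfloor1/(128\alpha)\rfloor$ and $k=\lfloor\log_2(K/(2N))\rfloor$, so that $k\ge\frac12\log_2K$. On $[N]\times[k]$, take
$$t(j,l)=\frac14+\frac{2j-1}{4N},\qquad\gamma=\frac1{8N}.$$
The groups are the sets $\{(j,l):j>j_0\}\cup(\{j_0\}\times J)$, for $j_0\in[N]$ and $J\subseteq[k]$, together with their complements. There are at most $2N2^k\le K$ of them.

The means in different rows lie in disjoint increasing intervals. So for every $v$, the set $\{y_\xi>v\}$ and its complement are both groups. It follows that
$$\mathbb E_X|\bar h-y_\xi|\le\sum_v\mathbb E\big[h(v\mid X)\,|y_\xi(X)-v|\big]\le2\,\mathrm{SMC}(h).$$
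Since $2\alpha\le\gamma/8$, a successful algorithm satisfies (10). Inequalities (11) and (12), with $M=Nk$, prove the first claim.

**Multiaccuracy.** We use Hadamard reconstruction (Dwork and Yekhanin, 2008). Let $N$ be the largest power of two not exceeding $(32\alpha)^{-2}$, and let $k=\lfloor\log K/\log(2N)\rfloor\ge1$. On $[N]\times[k]$, take $t\equiv1/2$ and $\gamma=1/2$.

Fix orthogonal vectors $w_1,\dots,w_N\in\{\pm1\}^N$. The groups are the functions $(1+W)/2$, where each of the $k$ columns of $W$ is one of the vectors $\pm w_j$. There are $(2N)^k\le K$ groups, and the family is closed under complement.

For $z\in\mathbb R^N$, Parseval's identity gives $\max_j|\langle w_j,z\rangle|\ge\|z\|_2\ge\|z\|_1/\sqrt N$. Apply this to each column of $y_\xi-\bar h$. For a suitable $W$, we obtain
$$\frac{\mathbb E_X|y_\xi-\bar h|}{\sqrt N}\le\mathbb E_X[W(y_\xi-\bar h)]\le2\,\mathrm{MA}(h),$$
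where the last step writes $W$ as a group minus its complement. Since $2\alpha\sqrt N\le1/16=\gamma/8$, a successful algorithm satisfies (10). Inequality (11) gives $n\ge Nk/(12\epsilon)$, which proves the second claim. ∎
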